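\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\newcommand{\K}{\mathbf{K}}
\newcommand{\com}{\mathit{com}}
\newcommand{\refl}{\mathit{ref}}

\title{Local Properties Without Simple Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modal logic with local properties has constants that hold exactly at the worlds satisfying given first-order conditions. The general completeness theorem for these logics uses an infinite scheme of rules. Balbiani, van der Hoek and Kuijer replaced the scheme by simple axioms for several properties. They asked how to do so in general, and how to recognize the combinations of properties that need extra axioms.

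We show that in general there is no finite replacement. For one agent and the single Sahlqvist property ``at most nine worlds are reachable in exactly two steps'', no finite calculus of truth-preserving rules is complete. This remains so if the rules may use fresh atoms, as Gabbay's irreflexivity rule does, and if constants for finitely many arbitrary first-order properties are added. We also show that it is undecidable whether two given properties need an extra axiom. On the positive side, every finite set of universal Horn properties with tree-shaped premises is axiomatized by its elimination axioms and an explicit, in general infinite, set of introduction axioms without propositional atoms.
\end{abstract}

\section{Introduction}
When we adopt $\square p\to\square\square p$ as an axiom, we make an agent introspective in every world. Van Ditmarsch, van der Hoek and Kooi \cite{DHK} proposed a more flexible treatment of such assumptions. Given a first-order property $\Theta(w)$ of worlds, they add a constant $\theta$ that is true exactly where $\Theta$ holds. For a large class of properties, including all local correspondents of Sahlqvist formulas, they prove completeness using one axiom and an infinite scheme of rules for each property.

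Balbiani, van der Hoek and Kuijer \cite{BHK} found that, for each of seven familiar properties, the rules can be replaced by at most one short axiom. They also found that properties interact. For example, local Euclidicity and local reflexivity together require the axiom $\theta_{\mathit{Euc}}\to\square\theta_{\refl}$. They left two problems open: to find such axiomatizations for further properties and their combinations, and to determine systematically whether an interaction axiom is needed, and which one.

If finitely many axioms do not suffice, there are two natural ways to try to obtain a finite system anyway. We could name more properties, in the hope of breaking a long interaction into short steps. Or we could keep finitely many rules with fresh atoms. Our main result is that these remedies can fail, even when used together. We assume throughout that rules are \emph{truth-preserving}: if an intended model makes the premises true everywhere, however the fresh atoms are interpreted, then it makes the conclusion true everywhere. All rules in \cite{BHK,DHK} are of this kind. We prove the following.

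\begin{enumerate}
\item There are finite sets of Sahlqvist properties such that no finite set of first-order properties containing them has a complete finite calculus of truth-preserving rules, with or without fresh atoms. One example is functionality and commutativity for three agents (Corollary~\ref{cor:com}). Another is a single property of a single agent (Theorem~\ref{thm:nine}).
\item For rules without fresh atoms, the same is true of four of the properties in \cite{BHK}, namely functionality, transitivity, symmetry and inclusion, with 51 agents (Theorem~\ref{thm:standard}).
\item It is undecidable whether two Horn properties need an interaction axiom. In fact, no algorithm separates the pairs that need none from the pairs that behave as in item 1 (Theorem~\ref{thm:gap}). Here a Horn property is a conjunction of universal Horn clauses with tree-shaped premises.
\item For every finite set of Horn properties, the rules can be replaced by an explicit set of introduction axioms without atoms (Theorem~\ref{thm:horn}). For path inclusions, one such axiom per property is enough (Corollary~\ref{cor:paths}).
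\end{enumerate}

Section~\ref{sec:prelim} gives the basic definitions, and Section~\ref{sec:rules} discusses rules and earlier work. In Section~\ref{sec:case} we develop our method, with commutativity as a case study. Section~\ref{sec:other} applies it to other properties, and Section~\ref{sec:horn} contains the positive results.

\section{Preliminaries}\label{sec:prelim}
\subsection{Modal logic}
We use a finite set of agents and countably many atoms. A \emph{frame} consists of a set of worlds and a relation $R_a$ for each agent $a$. We write $R_a(w)$ for the set of $a$-successors of $w$. For a word $u$ of agents, $wR_ux$ means that a path labelled $u$ leads from $w$ to $x$. Formulas, models, generated subframes, bounded morphisms, canonical models and the system $\K$ are as usual \cite{BRV}.

Distances and degrees in a frame are measured in the undirected graph formed by the edges of all agents. The \emph{$r$-ball} of $x$ is the induced substructure on the worlds at distance at most $r$ from $x$, with $x$ distinguished. Besides first-order compactness and \L o\'s's theorem, we use the following consequence of Gaifman's theorem \cite{Gaifman}, which applies to finite and infinite frames alike.
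\begin{quote}
For every first-order formula $\Theta(w)$ there is an $r$ such that any two worlds \emph{of the same frame} with isomorphic $r$-balls agree on $\Theta$.
\end{quote}

\subsection{Local properties}
\begin{definition}
A \emph{local property} is a first-order formula $\Theta(w)$, with one free variable, over the relations $R_a$ and equality. Given a finite set $\Sigma$ of local properties, we add a constant $\theta$ to the modal language for each $\Theta\in\Sigma$. A \emph{labelled frame} specifies which constants are true at each world. It is \emph{nice} if every world labelled $\theta$ satisfies $\Theta$, and \emph{harmonious} if the converse holds as well. The set of formulas valid on all harmonious frames is $L(\Sigma)$.
\end{definition}

Every frame has exactly one harmonious labelling. A bounded morphism between labelled frames must give a world and its image the same labels.

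A formula $\phi$ without constants \emph{locally defines} $\Theta$ if, in every frame, $\Theta$ holds exactly at the worlds where $\phi$ is true under all valuations. In that case $\Theta$ is invariant under generated subframes. Moreover, if $\phi$ has modal depth at most $\rho$, then worlds with isomorphic $\rho$-balls agree on $\Theta$ even when they lie in different frames. The \emph{elimination axiom} $\mathrm{E}\theta$ is the scheme $\theta\to\phi$.

\begin{definition}
A \emph{clause} is a formula $\forall\bar x\,(T\to\gamma)$. Here $T$ is a finite tree with root $w$ and other nodes $\bar x$, read as the conjunction of its edges, which are labelled by agents and directed away from the root. The conclusion $\gamma$ is $xR_ay$ or $x=y$, for nodes $x,y$ of $T$. A \emph{Horn property} is a finite conjunction of clauses.
\end{definition}

Of the seven properties in \cite{BHK}, all except density are given in this form. They are reflexivity, Euclidicity, transitivity ($R_{aa}(w)\subseteq R_a(w)$), symmetry ($wR_ax$ implies $xR_aw$), inclusion ($R_a(w)\subseteq R_b(w)$) and functionality ($|R_a(w)|\le1$).

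A \emph{match} of $T$ at a world is an edge-preserving map from $T$ that sends the root to that world. If $\delta$ assigns a formula to each node, then a match $\mu$ \emph{satisfies} $\delta$ if $\delta(x)$ is true at $\mu(x)$ for all $x$. By nesting diamonds along $T$ we obtain a formula $T[\delta]$ saying that some match at the current world satisfies $\delta$. A clause with conclusion $xR_ay$ is locally defined by $\neg T[\delta]$, where $\delta$ requires $\square_ap$ at $x$, $\neg p$ at $y$, and nothing else. For the conclusion $x=y$ we use $p$ in place of $\square_ap$. The elimination axiom of a Horn property uses the conjunction of these formulas.

\begin{lemma}\label{lem:nice}
If a normal logic contains the elimination axioms of a set of Horn properties, then its canonical frame is nice.
\end{lemma}
\begin{proof}
Let $\theta\in\Gamma$, and let $\mu$ be a match at $\Gamma$ for a clause of $\Theta$. If the conclusion $\mu(x)R_a\mu(y)$ fails, there is a $\psi$ with $\square_a\psi\in\mu(x)$ and $\neg\psi\in\mu(y)$. This contradicts an instance of $\mathrm{E}\theta$. Equalities are treated in the same way.
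\end{proof}

\section{Axiomatizations using inference rules}\label{sec:rules}
For a sequence $s=(a_1,\chi_1),\dots,(a_n,\chi_n)$, let $[s]\psi$ abbreviate
\[\chi_1\to\square_{a_1}(\chi_2\to\cdots\square_{a_{n-1}}(\chi_n\to\square_{a_n}\psi)\cdots).\]
The system of \cite{DHK} extends $\K$ by $\mathrm{E}\theta$ and the scheme
\[\mathrm{I}\theta:\qquad\text{from }[s]\phi(\bar p)\text{ infer }[s]\theta,\quad\text{where the atoms $\bar p$ do not occur in $s$.}\]
Such rules go back to Gabbay \cite{Gabbay}. For languages in which every modality has a converse, Venema \cite{Venema} proved general completeness theorems with one rule for each negative condition. Goranko \cite{Goranko} obtained general results without converses by allowing contexts $[s]$ of arbitrary length. We want to know whether any finite system can do the work of these contexts, so we allow rules of arbitrary shape. The following format includes the $\Pi_2$-rules of \cite{BCGL}.

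\begin{definition}
A \emph{rule} has premises $\alpha_1(\bar q,\bar p),\dots,\alpha_m(\bar q,\bar p)$, where $m\ge0$, and a conclusion $\beta(\bar q)$. To apply it, we replace $\bar q$ by arbitrary formulas and $\bar p$ by distinct atoms that do not occur in those formulas. The rule is \emph{ordinary} if the list $\bar p$ of \emph{fresh atoms} is empty. A \emph{calculus} is a set of rules. Its theorems are the formulas derivable by these rules and uniform substitution.
\end{definition}

\begin{definition}
Fix a rule, a labelled frame and a valuation $V$ of $\bar q$. A world is \emph{good} for $V$ if all premises are true there under every extension of $V$ to $\bar p$. The rule \emph{holds} in the frame if, whenever all worlds are good for $V$, the conclusion is true everywhere under $V$. A calculus is \emph{truth-preserving} for $\Sigma$ if its rules hold in all harmonious frames for $\Sigma$.
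\end{definition}

An axiom scheme is an ordinary rule without premises. Valid axioms, modus ponens and necessitation are truth-preserving. The scheme $\mathrm{I}\theta$ consists of one truth-preserving rule for each sequence $a_1,\dots,a_n$ of agents. Being truth-preserving is a stronger requirement than having only valid theorems: it excludes, for instance, the rule ``from $\square q$ infer $q$''.

\begin{definition}
A finite set $\Sigma_0$ of local properties is \emph{irreparable} if, for every finite set $\Sigma\supseteq\Sigma_0$ of local properties, possibly over more agents, no finite calculus of ordinary rules that is truth-preserving for $\Sigma$ proves all of $L(\Sigma_0)$. It is \emph{strongly irreparable} if this remains so when rules with fresh atoms are allowed.
\end{definition}

Since $L(\Sigma_0)\subseteq L(\Sigma)$, no finite extension of an irreparable set has a finitely axiomatizable logic. The added properties need not be modally definable. They may refer to predecessors, or to the frame as a whole.

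Many elementary classes of frames are known to have no finite axiomatization by axioms; see \cite{HHK} for three-dimensional products and \cite{Kikot} for a dichotomy theorem. The closest analogue of irreparability that we know is Bir\'o's theorem \cite{Biro} that representable relation algebras do not become finitely axiomatizable when finitely many first-order definable operations are added. These results do not concern rules with fresh atoms, which are the usual way around them.

\section{Case study: commutativity}\label{sec:case}
Take agents $1,2,3$. Let $\Sigma_{\com}$ consist of local functionality for each agent and, for $i<j$, the Horn property
\[\Theta_{ij}=\forall x,y\,((wR_{ij}x\wedge wR_{ji}y)\to x=y),\]
which is locally defined by $\lozenge_i\lozenge_jp\to\square_j\square_ip$.

Informally, the argument is as follows. Divide the surface of a large cube into unit squares. If all squares but one are required to commute, the last one must commute too. So a labelling that declares exactly one square to be defective is inconsistent. However, no small part of the cube shows the inconsistency. Far from the last square the labels are correct. Near it, they become correct in a double cover that is twisted around that square. Because first-order formulas are local, additional constants cannot detect where we pass from one description to the other.

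Twisted covers are familiar from topological graph theory \cite{GT} and from \cite{CFI}. The use of ultraproducts to refute finite axiomatizability goes back at least to Monk \cite{Monk}.

\subsection{The cube and its double}
For $N\ge3$ let
\[S_N=\{x\in\{0,\dots,N\}^3\mid\text{some }x_i\in\{0,N\}\},\qquad S_\infty=\{x\in\mathbb N^3\mid\text{some }x_i=0\}.\]
Let $e_1,e_2,e_3$ be the unit vectors. In both frames there is an $i$-edge from $x$ to $x-e_i$ whenever both are worlds. A \emph{square at $x$} consists of four worlds $x$, $x-e_i$, $x-e_j$, $x-e_i-e_j$ with $i\ne j$. Its \emph{sides} are its two paths from $x$ to $x-e_i-e_j$. We write $0$ for the origin and $v$ for $e_1+e_2$. There is just one square at $v$, which we call the \emph{last square}.

Let $X$ be a frame that contains $S_N$, possibly with the three relations merged into one, and let $f\colon F\to X$ be a surjective bounded morphism. A square \emph{closes} in $F$ if any two paths that start in the same world of $F$, and are mapped to the two sides, end in the same world.

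\begin{lemma}\label{lem:section}
The frame $S_N$ is generated by $(N,N,N)$. If every square of $S_N$ other than the last one closes in $F$, then there is an edge-preserving map $\sigma\colon S_N\to F$ with $f(\sigma(x))=x$ for all $x$.
\end{lemma}
\begin{proof}
Let $x\ne(N,N,N)$. Call distinct predecessors $x+e_i$ and $x+e_j$ \emph{linked} if $x+e_i+e_j\in S_N$. We claim that the predecessors of $x$ in $S_N$ form a nonempty connected graph under this relation.

If some coordinate of $x$ is $N$, then the predecessors are the $x+e_i$ with $x_i<N$, and any two are linked. Otherwise $x_l=0$ for some $l$. If $i,j$ are the other indices, then $x+e_i$ and $x+e_j$ are linked predecessors. If $x+e_l$ is also in $S_N$, then it has a zero coordinate, say the $i$-th, and so it is linked to $x+e_j$. This proves the claim, and with it the first statement.

Choose $\sigma(N,N,N)$ over $(N,N,N)$, and proceed by downward induction on the sum of the coordinates. For each predecessor $x+e_i$ of $x$, lift the edge from $x+e_i$ to $x$ to an edge from $\sigma(x+e_i)$ to some $z_i$. Linked predecessors give the same world, because their square closes, unless that square is the last one. The exception occurs only for $x=0$. There all three pairs are linked, so the other two links suffice. Hence all $z_i$ coincide, and we take this world as $\sigma(x)$.
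\end{proof}

\begin{definition}
A \emph{signed frame} is a frame $C$ in which each edge has a sign in $\mathbb Z_2$. Its \emph{double} $\widetilde C$ has worlds $C\times\mathbb Z_2$. Each $a$-edge from $x$ to $y$ with sign $\varepsilon$ gives $a$-edges from $(x,i)$ to $(y,i+\varepsilon)$, for $i=0,1$. A subset of $C$ is \emph{balanced} if there is a map $h$ from it to $\mathbb Z_2$ such that every edge from $x$ to $y$ within the subset has sign $h(x)+h(y)$.
\end{definition}

The projection $\widetilde C\to C$ is a surjective bounded morphism, and $(x,i)\mapsto(x,i+1)$ is an automorphism. The preimage of a balanced set splits into the two copies $\{(x,h(x)+i)\}$, with no edges between them. So if the $r$-ball of $x$ is balanced, it is isomorphic to the $r$-ball of $(x,i)$.

In $S_\infty$, we give sign $1$ to the edges from $(k,1,0)$ to $(k,0,0)$ for $k\ge1$, and sign $0$ to all others. The \emph{$r$-box} of $x$ consists of the worlds that differ from $x$ by at most $r$ in each coordinate.

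\begin{lemma}\label{lem:signs}
The sides of a square of $S_\infty$ have different total signs exactly when it is the last square. For each $r$, all but finitely many worlds of $S_\infty$ have a balanced $r$-box.
\end{lemma}
\begin{proof}
A square in directions $i,j$ lies in the plane where the third coordinate is zero. So the squares that contain an edge of sign $1$ are those at $(k,1,0)$ with $k\ge1$. They contain two such edges if $k\ge2$, and one if $k=1$.

A box without edges of sign $1$ is balanced. If the $r$-box of $x$ contains such an edge, then $x_2,x_3\le r$. With finitely many exceptions we then have $x_1>r$, so all first coordinates in the box are positive. Put $h(y)=0$ if $y_2=0$, and $h(y)=1$ otherwise. An edge in the box changes $h$ exactly when it leads from some $(k,1,l)$ to $(k,0,l)$. Since $k\ge1$ forces $l=0$, these are the edges of sign $1$.
\end{proof}

\subsection{Obstructions}
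We now isolate the features of this example that the rest of the proof uses. Let $\Sigma_0$ be a finite set of properties, each locally defined by a formula of modal depth at most $\rho$.

\begin{definition}
An \emph{obstruction} for $\Sigma_0$ consists of a signed frame $C$ and a sequence of finite rooted frames $X_N$ satisfying the following conditions.
\begin{description}
\item[O1] The degrees in $C$ and in all $X_N$ have a common finite bound. Each world of $C$ belongs to $X_N$ for all large $N$, with the same incoming and outgoing edges as in $C$.
\item[O2] For every $r$, the set $B_r$ of worlds of $C$ with an unbalanced $r$-ball is finite.
\item[O3] For large $N$, no harmonious frame has a bounded morphism onto $X_N^\dagger$. Here $X_N^\dagger$ is $X_N$ with its harmonious labelling, except that each $x\in B_\rho$ receives the labels of $(x,0)$ in the harmonious labelling of $\widetilde C$.
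\end{description}
The obstruction is \emph{forward-finite} if every world of $C$ generates a finite subframe.
\end{definition}

\begin{lemma}\label{lem:com}
The frames $C=S_\infty$ and $X_N=S_N$ form a forward-finite obstruction for $\Sigma_{\com}$.
\end{lemma}
\begin{proof}
Condition O1 and forward-finiteness are clear, and O2 follows from Lemma~\ref{lem:signs}. Take $\rho=2$ and $N$ large. In $X_N^\dagger$, every world carries the three functionality labels. By Lemma~\ref{lem:signs}, if there is a square at $x\ne v$ in directions $i<j$, then $x$ is labelled $\theta_{ij}$. On the other hand, $v$ lies in $B_2$ and is not labelled $\theta_{12}$.

Suppose that a harmonious frame $F$ maps onto $X_N^\dagger$. All squares other than the last one close in $F$, so Lemma~\ref{lem:section} gives a map $\sigma$. By functionality, $R_{12}(\sigma(v))=\{\sigma(0)\}=R_{21}(\sigma(v))$. Hence $\sigma(v)$ satisfies $\Theta_{12}$ without being labelled $\theta_{12}$, a contradiction.
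\end{proof}

The same proof works if commutativity is read as $R_{ij}(w)=R_{ji}(w)$.

For the rest of this section, fix any obstruction for any $\Sigma_0$. We first turn O3 into a sequence of valid formulas, using frame formulas in the style of Jankov and Fine (see \cite{BRV}).

\begin{lemma}\label{lem:xi}
For large $N$, some formula $\xi_N\in L(\Sigma_0)$ is not valid on $X_N^\dagger$.
\end{lemma}
\begin{proof}
Take an atom $p_x$ for each world $x$, and let $o$ be a root. Let $\lambda_x$ be the conjunction of constants and negated constants that describes the labels of $x$. Let $\eta$ say that exactly one $p_x$ is true and that, for every $x$ and $a$,
\[p_x\to\Big(\lambda_x\wedge\bigwedge_{y\in R_a(x)}\lozenge_ap_y\wedge\square_a\bigvee_{y\in R_a(x)}p_y\Big).\]
Let $\eta_m$ say that $p_o$ is true and that $\eta$ is true at all worlds reachable in at most $m$ steps. If $p_x$ is true just at $x$, then all $\eta_m$ are true at $o$.

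Suppose that every $\eta_m$ is satisfiable in a harmonious model. Harmony is a first-order condition, so by compactness one world of a harmonious model satisfies them all. The submodel generated by that world is harmonious and satisfies $\eta$ everywhere. Sending each of its worlds to the $x$ for which $p_x$ is true gives a bounded morphism to $X_N^\dagger$. Its image contains $o$, so it is onto, contrary to O3. We can therefore take $\xi_N=\neg\eta_m$ for some $m$.
\end{proof}

\subsection{Adding properties}
Fix a finite $\Sigma\supseteq\Sigma_0$, and interpret any new agents by empty relations. Fix also a non-principal ultrafilter on the indices $N$. We say ``for most $N$'' when the set of such $N$ belongs to it.

Let $X^*$ be the ultraproduct of the frames $X_N$. It obeys the same bound on degrees. By O1, the diagonal map identifies $C$ with a union of connected components of $X^*$. So we can write
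\[X^*=C\sqcup Z,\qquad\text{and we put}\qquad Y=\widetilde C\sqcup Z.\]
We give $Y$ its harmonious labelling for $\Sigma$. Let $\pi\colon Y\to X^*$ be the projection on $\widetilde C$ and the identity on $Z$.

\begin{lemma}\label{lem:labels}
The frames $X_N$ have labellings for $\Sigma$ such that
\begin{enumerate}
\item for large $N$, the labelling agrees with $X_N^\dagger$ on $\Sigma_0$, and
\item when $X^*$ carries the ultraproduct of these labellings, $\pi$ is a surjective bounded morphism of labelled frames.
\end{enumerate}
\end{lemma}
\begin{proof}
By Gaifman's theorem, there is an $r\ge\rho$ such that worlds of $Y$ with isomorphic $r$-balls have the same labels. The worlds $(x,0)$ and $(x,1)$ also have the same labels, because an automorphism of $Y$ exchanges them.

We may assume that $N$ is so large that $B_r\subseteq X_N$. Give each $x\in B_r$ the labels of $(x,0)$ in $Y$. If $x\in X_N\setminus B_r$ and its $r$-ball is isomorphic to that of a world of $Y$, give $x$ the labels of that world. Give any remaining world its harmonious labels in $X_N$.

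For the first claim, recall that the properties in $\Sigma_0$ are determined by $\rho$-balls, even across frames. This settles the worlds outside $B_r$ and those in $B_\rho$. For each of the finitely many $x\in B_r\setminus B_\rho$, the $\rho$-ball of $(x,0)$ is isomorphic to that of $x$ in $C$, which for large $N$ is its $\rho$-ball in $X_N$.

For the second claim, only the labels need to be checked. They agree over $B_r$ by construction. Let $x\in X^*\setminus B_r$ be represented by $(x_N)$, and let $\pi(y)=x$. The $r$-balls of $x$ and $y$ are isomorphic. They are finite, so their isomorphism type is first-order definable. Hence, for most $N$, the world $x_N$ lies outside $B_r$ and has an $r$-ball of this type. It then has the labels of $y$, and therefore so does $x$.
\end{proof}

From now on $X_N$ carries this labelling.

\begin{lemma}\label{lem:ordinary}
An ordinary rule that holds in $Y$ holds in $X_N$ for most $N$.
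\end{lemma}
\begin{proof}
Otherwise, for most $N$, some valuation on $X_N$ makes the premises true everywhere and the conclusion false somewhere. By \L o\'s's theorem, the ultraproduct of these valuations does the same on $X^*$. By Lemma~\ref{lem:labels}, so does its pullback to $Y$.
\end{proof}

\subsection{Adding fresh atoms}
Lemma~\ref{lem:ordinary} does not extend to rules with fresh atoms. On the cube, the last square does commute, so no interpretation of a fresh atom witnesses the supposed defect at $v$. We supply witnesses by adding infinitely many copies of $Y$, and admitting only valuations under which these copies eventually imitate $X_N$ near the defect.

Assume that the obstruction is forward-finite. Let $U_N$ be the set of $x\in C$ such that every $y$ in the subframe of $C$ generated by $x$ belongs to $X_N$, has the same outgoing edges in both frames, and has in $X_N$ the labels that $(y,0)$ has in $Y$. This set is closed under successors in $C$ and in $X_N$. By forward-finiteness, O1 and Lemma~\ref{lem:labels}, each $x\in C$ belongs to $U_N$ for most $N$.

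\begin{definition}
Let $G_N$ be the disjoint union of $X_N$ and copies $Y_0,Y_1,\dots$ of $Y$. A set $A\subseteq G_N$ is \emph{admissible} if, for all but finitely many $j$, we have
\[(x,i)_j\in A\iff x\in A\qquad\text{for all }x\in U_N\text{ and }i\in\mathbb Z_2,\]
where $(x,i)_j$ is the copy of $(x,i)$ in $Y_j$.
\end{definition}

The admissible sets include the extensions of the constants and are closed under Boolean operations. They are closed under each $\lozenge_a$, because $U_N$ and $\pi^{-1}(U_N)$ are closed under successors and $\pi$ is a bounded morphism between them. So $G_N$ is a general frame.

Every subset of a single summand is the trace on that summand of an admissible set. Indeed, a subset of $Y_j$ is itself admissible, and to $A\subseteq X_N$ we add $\pi^{-1}(A\cap U_N)$ in every copy of $Y$.

When we say that a rule holds in $G_N$, we let both $\bar q$ and $\bar p$ range over admissible sets only.

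\begin{lemma}\label{lem:fresh}
If the obstruction is forward-finite, then every rule that holds in $Y$ holds in $G_N$ for most $N$.
\end{lemma}
\begin{proof}
Suppose not. Then for most $N$ there is an admissible valuation $V_N$ of $\bar q$ under which the conclusion $\beta$ is false somewhere, while the premises are true everywhere for all admissible values of $\bar p$. These values have arbitrary traces on each summand. So in each summand, viewed as a labelled frame, all worlds are good for $V_N$. Since the rule holds in $Y$, the formula $\beta$ is true throughout every $Y_j$. It is therefore false somewhere in $X_N$.

Let $V^*$ be the ultraproduct of the restrictions of the $V_N$ to $X_N$, and let $V$ be its pullback along $\pi$. Then $\beta$ is false somewhere in $Y$ under $V$. We obtain a contradiction by showing that every world of $Y$ is good for $V$.

First take $y\in Z$, represented by $(y_N)$. Let $n$ bound the modal depth of the premises. Whether a world is good depends only on its $n$-ball, together with the labels and the values of $\bar q$ on it. For $y$ this is a finite structure, and for most $N$ it is isomorphic to the corresponding structure for $y_N$ in $X_N$. Since $y_N$ is good, so is $y$.

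Now take $(x,i)\in\widetilde C$, and let $C_x$ be the subframe of $C$ generated by $x$. As $C_x$ is finite, we can choose an $N$ such that $C_x\subseteq U_N$ and $V_N$ agrees with $V^*$ on $C_x$. As $\bar q$ is finite, we can then choose a $j$ such that, on the copy of $\pi^{-1}(U_N)$ in $Y_j$, the valuation $V_N$ is the pullback of its restriction to $U_N$. So $V$ and the restriction of $V_N$ to $Y_j$ agree on $\pi^{-1}(C_x)$. This is a generated subframe of $Y$ containing $(x,i)$. Since $(x,i)_j$ is good for $V_N$, it follows that $(x,i)$ is good for $V$.
\end{proof}

\begin{theorem}\label{thm:main}
A finite set of locally definable properties that has an obstruction is irreparable. If it has a forward-finite obstruction, then it is strongly irreparable.
\end{theorem}
\begin{proof}
Take a finite calculus that is truth-preserving for $\Sigma$. All that we use is that its rules hold in $Y$.

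If the rules are ordinary, then by Lemma~\ref{lem:ordinary} they all hold in $X_N$ for most $N$. For such $N$, all theorems are valid on $X_N$.

In the forward-finite case, Lemma~\ref{lem:fresh} shows that the rules all hold in $G_N$ for most $N$. By induction on derivations, every theorem is then true throughout $G_N$ under all admissible valuations. For the induction step, note that the formulas substituted for $\bar q$ have admissible truth sets, which do not change when we vary the fresh atoms. Every valuation on $X_N$ extends to an admissible one, so again all theorems are valid on $X_N$.

In either case, Lemmas~\ref{lem:xi} and~\ref{lem:labels} give an $N$ for which $\xi_N\in L(\Sigma_0)$ is not a theorem.
\end{proof}

\begin{corollary}\label{cor:com}
The set $\Sigma_{\com}$ is strongly irreparable. In particular, the system of \cite{DHK} for $\Sigma_{\com}$ becomes incomplete under any bound on the length of $s$, even if finitely many valid axioms are added.
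\end{corollary}

\section{Obstructions for other local properties}\label{sec:other}
We obtain further obstructions by making the same additions to $S_N$ and $S_\infty$. In each case we call the results $X_N$ and $C$.

\subsection{One agent and one property}
Let $\Theta_9(w)$ say that $|R^2(w)|\le9$, where $R^2(w)$ is the set of worlds reachable from $w$ in exactly two steps. It is locally defined by the Sahlqvist formula
\[\bigwedge_{0\le i\le9}\lozenge\lozenge p_i\to\bigvee_{0\le i<j\le9}\lozenge\lozenge(p_i\wedge p_j).\]

\begin{theorem}\label{thm:nine}
The set $\{\Theta_9\}$ is strongly irreparable.
\end{theorem}
\begin{proof}
Merge the three relations of the cube into one relation $R$. Give every world $x$ of the cube a new successor $x'$, and give $e_1$ six further new successors. If $e_1\notin R(x)$, then $R^2(x)$ now consists of at most six old and three new worlds. The predecessors of $e_1$ are $2e_1$, $v$ and $e_1+e_3$, and for these $|R^2(x)|$ is $8$, $9$ and $9$. Finally, give each $x'$ as many new successors as are needed to make $|R^2(x)|=9$. Note that $v'$ receives none. All new edges have sign $0$.

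The frames $X_N$ are finite and rooted, O1 holds, and $C$ is forward-finite. Condition O2 follows from Lemma~\ref{lem:signs}, by giving each new world the $h$-value of the old world from which it hangs.

Distinct paths of length two with the same endpoints are the sides of a square. So in $\widetilde C$ the two worlds over $v$ reach ten worlds in two steps, and all others reach at most nine. Thus, for large $N$, the only world of $X_N^\dagger$ that is not labelled $\theta_9$ is $v$.

Suppose that $f$ is a bounded morphism from a harmonious frame onto $X_N^\dagger$. If $f(z)\in S_N\setminus\{v\}$, then $f$ maps the at most nine worlds of $R^2(z)$ onto the nine worlds of $R^2(f(z))$. So $f$ is injective on $R^2(z)$. Hence all squares other than the last one close, and Lemma~\ref{lem:section} gives a map $\sigma$.

Each $x\in\{v,e_1,e_2\}$ has a predecessor $y\in S_N\setminus\{v\}$, and $R(\sigma(x))\subseteq R^2(\sigma(y))$. Therefore $f$ maps $R(\sigma(x))$ bijectively onto $R(x)$. It follows that the successors of $\sigma(v)$ are $\sigma(e_1)$, $\sigma(e_2)$ and a world without successors. The sets $R(\sigma(e_1))$ and $R(\sigma(e_2))$ have eight and two elements, and both contain $\sigma(0)$. So $\sigma(v)$ satisfies $\Theta_9$, which contradicts its label. This proves O3, and Theorem~\ref{thm:main} applies.
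\end{proof}

\subsection{The standard properties}
Commutativity is not among the properties of \cite{BHK}, but those properties can simulate it.

\begin{theorem}\label{thm:standard}
For 51 agents, the set of all local functionality, transitivity, symmetry and inclusion properties is irreparable.
\end{theorem}
\begin{proof}
A \emph{corner} of the cube is a path $xR_iyR_jz$ with $i\ne j$. Its \emph{colour} is $(i,j,x_i\bmod2,x_j\bmod2)$. There are 24 colours. Distinct corners of the same colour are disjoint, since the parities of a world determine its position in the corner. Besides $1,2,3$, we use two agents $a_c,b_c$ for each colour $c$. For a corner $x,y,z$ of colour $c$, write $a=a_c$ and $b=b_c$, and put
\[R_a(x)=\{x,y,z\},\quad R_a(y)=\{x,z\},\quad R_a(z)=R_b(z)=\{x\},\quad R_b(x)=\{z\}.\]
The sign of a new edge is the total sign of the part of the corner between its endpoints. So $\widetilde C$ results from adding the same edges to each lifted corner. Condition O1 is clear. A map $h$ that balances the $(r+1)$-box of a world in $S_\infty$ also balances its $r$-ball in $C$, which gives O2.

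The following properties hold at every corner of $X_N$ and every lifted corner of $\widetilde C$. For large $N$, their labels are therefore present in $X_N^\dagger$.
\begin{center}
\begin{tabular}{l|l}
World & Properties\\\hline
$x$ & $R_i\subseteq R_a$; $R_a$ is transitive and symmetric; $R_b$ is functional\\
$y$ & $R_j\subseteq R_a$\\
$z$ & $R_a\subseteq R_b$; $R_b$ is symmetric
\end{tabular}
\end{center}
For a square at $x$ whose sides have colours $c$ and $c'$, consider also the inclusion $R_{b_c}(x)\subseteq R_{b_{c'}}(x)$. By Lemma~\ref{lem:signs}, its label is present in $X_N^\dagger$ exactly when the square is not the last one.

Suppose that a harmonious frame maps onto $X_N^\dagger$, and let $\hat xR_i\hat yR_j\hat z$ lie over a corner. The table gives, in turn, $\hat xR_a\hat yR_a\hat z$, $\hat xR_a\hat z$, $\hat zR_a\hat x$, $\hat zR_b\hat x$ and $\hat xR_b\hat z$. So $R_b(\hat x)=\{\hat z\}$. Consequently, the inclusion belonging to a square holds at $\hat x$ exactly when the lifts of its sides from $\hat x$ end in the same world. All squares other than the last one therefore close. But then the map $\sigma$ of Lemma~\ref{lem:section} shows that the inclusion for the last square holds at $\sigma(v)$, a contradiction. This proves O3.
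\end{proof}

This obstruction contains backward edges and is not forward-finite, so here we make no claim about rules with fresh atoms.

\subsection{Recognizing when axioms are needed}
By the Novikov--Boone theorem (see \cite{Rotman}), there is a finitely presented group $H$ with an undecidable word problem. Fix a finite generating set $\mathcal G$ that is closed under inverses, and a finite set $\mathcal R$ of defining relators that includes all words $aa^{-1}$. A word represents $1$ exactly when it can be turned into the empty word by inserting and deleting members of $\mathcal R$.

Our agents are $1,2,3$, the members of $\mathcal G$, and three further agents $m,d,g$. For a nonempty word $u$ over $\mathcal G$, let $\Theta_u(w)$ be the Horn property that consists of the following conditions.
\begin{enumerate}
\item[(a)] $R_a$ is functional at $w$, for each $a\in\{1,2,3\}\cup\mathcal G$.
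\item[(b)] If $wR_rx$ with $r\in\mathcal R$, then $x=w$.
\item[(c)] If $w$ has an $m$-successor, then $\Theta_{ij}(w)$ for all $1\le i<j\le3$.
\item[(d)] If $wR_{12u}x$ and $wR_{21}y$, then $xR_gy$.
\item[(e)] $wR_dw$.
\end{enumerate}
Let $\Theta_{\refl}$ be $wR_gw$, and put $\Sigma_u=\{\Theta_u,\Theta_{\refl}\}$.

\begin{theorem}\label{thm:gap}
If $u\ne1$ in $H$, then $\K+\mathrm{E}\theta_u+\mathrm{E}\theta_{\refl}$ is sound and strongly complete for the harmonious models. If $u=1$ in $H$, then $\Sigma_u$ is strongly irreparable.
\end{theorem}
\begin{proof}
Suppose that $u\ne1$. Define a frame $Q$ on $H$ as follows. Each $a\in\mathcal G$ acts by right multiplication, the relations for $1,2,3,m$ are equality, and those for $d,g$ are inequality. All relations are serial, and (a)--(d) hold everywhere. For (d), this is because $hu\ne h$ for all $h\in H$.

The canonical model $M$ is nice by Lemma~\ref{lem:nice}. Form the direct product $M\times Q$, in which an edge requires an edge in both coordinates, and pull back the labels and the valuation from $M$. Conditions (a)--(d) hold at each world labelled $\theta_u$, since a match projects to a match in each factor. The product has no $d$-loops and no $g$-loops. Add a $d$-loop at each world labelled $\theta_u$, and a $g$-loop at each world labelled $\theta_{\refl}$. This creates no new matches, as $d$ and $g$ occur in no premise. The resulting model is therefore harmonious. Its projection onto $M$ is a bounded morphism, because $Q$ is serial and the images of the added loops are present in $M$. This proves strong completeness, and soundness is immediate.

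Now suppose that $u=1$. Fix a sequence of words $u=u_0,u_1,\dots,u_n$ that reaches the empty word by inserting and deleting relators. Let $H_0\subseteq H$ be the finite set of values of their prefixes. Attach $H_0$ to the cube by identifying the identity of $H$ with the world $0$. For $a\in\mathcal G$, add an $a$-edge from $h$ to $ha$ whenever both lie in $H_0$. Add $d$-loops everywhere, $m$-loops everywhere except at $v$, and a $g$-loop at $0$. The $g$-loop has sign $1$, and the other new edges have sign $0$. The frames $X_N$ are finite and rooted, O1 holds, and $C$ is forward-finite. Only finitely many $r$-balls meet $H_0$, so Lemma~\ref{lem:signs} gives O2.

The property $\Theta_u$ holds everywhere in $X_N$ and in $\widetilde C$. Conditions (a), (b) and (e) are clear, and (c) follows from Lemma~\ref{lem:signs}, as $v$ has no $m$-successor. The premise of (d) is matched only at $v$ and at the worlds over it. In $X_N$ both paths end at $0$. In $\widetilde C$ they end at the two different worlds over $0$, which have $g$-edges to each other. Since $\widetilde C$ has no $g$-loops, it follows that $X_N^\dagger$ is labelled $\theta_u$ everywhere and $\theta_{\refl}$ nowhere.

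Suppose that a harmonious frame maps onto $X_N^\dagger$. By (c), all squares other than the last one close, so we obtain a map $\sigma$. Each $u_k$ labels a path from $0$, and hence a path from $\sigma(0)$. This path is unique by (a). By (b), the paths for $u_k$ and $u_{k+1}$ end in the same world. So the path for $u$ ends at $\sigma(0)$. Applying (d) at $\sigma(v)$ gives $\sigma(0)R_g\sigma(0)$, although no world is labelled $\theta_{\refl}$. This proves O3, and Theorem~\ref{thm:main} applies.
\end{proof}

For every $u$, each of the two properties on its own is axiomatized by its elimination axiom. To see this, repeat the product argument with a two-world frame $Q$ in which all relations are equality, except that the relation for $d$, respectively $g$, is inequality. So the alternative in Theorem~\ref{thm:gap} concerns only their interaction.

\begin{corollary}
Given two Horn properties, each axiomatized by its elimination axiom, it is undecidable whether their combination needs a further axiom. It is also undecidable whether the combination is finitely axiomatizable, and whether some finite set of local properties containing it has a complete finite truth-preserving calculus.
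\end{corollary}

The construction also has a consequence for modal logic without constants.

\begin{corollary}
There is a class $\mathcal F$ of frames, defined by finitely many Sahlqvist axioms and the irreflexivity of one relation, such that no finite calculus whose rules hold throughout $\mathcal F$ is complete for $\mathcal F$, even if the rules use fresh atoms.
\end{corollary}
\begin{proof}
Take $u=aa^{-1}$ for some $a\in\mathcal G$. Let $\mathcal F$ consist of the frames in which $\Theta_u$ holds everywhere and $R_g$ is irreflexive. Use the obstruction above with $\Sigma=\Sigma_u$. By Lemma~\ref{lem:labels}, the harmonious frame $Y$ is labelled $\theta_u$ everywhere and $\theta_{\refl}$ nowhere, so it belongs to $\mathcal F$. By the proof of Theorem~\ref{thm:main}, all theorems of the calculus are valid on $X_N$ for most $N$. But replacing $\theta_u$ by $\top$ and $\theta_{\refl}$ by $\bot$ in $\xi_N$ gives a formula that is valid on $\mathcal F$ and not on $X_N$.
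\end{proof}

\section{Axioms for Horn properties}\label{sec:horn}
By Corollary~\ref{cor:com}, a method that covers all sets of Horn properties must sometimes produce infinitely many axioms. Subject to this, the approach of \cite{BHK} does generalize. Infinite axiomatizations of elementary classes are available from Hodkinson \cite{Hodkinson}. What we add is that introduction axioms without atoms are enough.

Fix a finite set $\Sigma$ of Horn properties. We use the standard Horn closure, or chase; compare \cite{KKTWZ} and the treatment of transitivity in \cite{BHK}. The \emph{closure} $\mathrm{cl}(P)$ of a labelled frame $P$ is obtained by repeating the following step. If a clause of $\Theta$ has a match at a world labelled $\theta$, make its conclusion true, by adding an edge or by merging two worlds and uniting their labels. The closure is nice, and the natural map $P\to\mathrm{cl}(P)$ is onto. Every map from $P$ to a nice frame that preserves edges and labels factors through $\mathrm{cl}(P)$. Each edge or equality in $\mathrm{cl}(P)$ is already derivable from a finite part of $P$.

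A \emph{pattern} is a formula built from $\top$ and constants using $\wedge$ and diamonds. We identify patterns with finite labelled trees. A \emph{context} is a sequence $s=(a_1,\chi_1),\dots,(a_n,\chi_n)$ in which each $\chi_i$ is a pattern. A \emph{decoration} of a tree $T$ assigns a pattern to each node.

\begin{definition}
Let $\forall\bar x\,(T\to\gamma)$ be a clause, $s$ a context and $\delta$ a decoration of $T$. The labelled tree $P(s,T,\delta)$ consists of a path $w_0R_{a_1}\cdots R_{a_n}w_n$, with $\chi_i$ attached at $w_{i-1}$, the tree $T$ attached at $w_n$, and $\delta(x)$ attached at each node $x$ of $T$. We say that $\delta$ \emph{settles} the clause in context $s$ if $\gamma$ holds in $\mathrm{cl}(P(s,T,\delta))$.
\end{definition}

This condition is decidable, because the tree is finite. For a finite set $D$ of decorations, put
\[\mathrm{All}(T,D)=\bigwedge_{c\colon D\to T}\neg T[\delta_c],\qquad\text{where}\quad\delta_c(x)=\bigwedge\{\neg\delta(x)\mid\delta\in D,\ c(\delta)=x\}.\]
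A match satisfies no member of $D$ exactly when it satisfies some $\delta_c$. So $\mathrm{All}(T,D)$ says that every match of $T$ at the current world satisfies a member of $D$.

\begin{definition}
Let the clauses of $\Theta$ have trees $T_1,\dots,T_k$. An \emph{introduction axiom} for $\theta$ is a formula
\[[s]\Big(\bigwedge_{i\le k}\mathrm{All}(T_i,D_i)\to\theta\Big),\]
where each $D_i$ is a finite set of decorations that settle the $i$-th clause in context $s$.
\end{definition}

If $s$ and the $D_i$ are empty, we obtain the trivial introduction axioms of \cite{BHK}, such as $\square\square\bot\to\theta_{\mathit{tr}}$. For reflexivity, the decoration $\top$ settles the clause in the context $(a,\theta_{\mathit{Euc}})$, which gives $\theta_{\mathit{Euc}}\to\square_a\theta_{\refl}$.

\begin{theorem}\label{thm:horn}
For every finite set of Horn properties, $\K$ with the elimination axioms and all introduction axioms is sound and strongly complete for the harmonious models.
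\end{theorem}
\begin{proof}
For soundness, take a path in a harmonious model that satisfies the context $s$ and ends in a world $w$ where all $\mathrm{All}(T_i,D_i)$ are true. Any match of $T_i$ at $w$ satisfies some $\delta\in D_i$. It therefore extends to a map from $P(s,T_i,\delta)$ that preserves edges and labels. This map factors through the closure, so the match satisfies the conclusion of the clause. Thus $\Theta(w)$ holds, and $\theta$ is true at $w$.

For completeness, let $\Gamma_0$ be a world of the canonical model $M$, which is nice by Lemma~\ref{lem:nice}. Unravel $M$ from $\Gamma_0$ into a tree $P$, taking infinitely many copies of each successor. The projection $P\to M$ factors through a map $f\colon\mathrm{cl}(P)\to M$ that preserves edges. Only worlds with the same image are merged, so $f$ respects labels in both directions. It inherits the back condition from $P$. Hence $f$ is a bounded morphism, and it suffices to show that the nice frame $\mathrm{cl}(P)$ is harmonious.

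Suppose that $\Theta$ holds at the image in $\mathrm{cl}(P)$ of a node $x$ of $P$. Let the branch to $x$ project to $\Gamma_0R_{a_1}\cdots R_{a_n}\Gamma_n$. We must show that $\theta\in\Gamma_n$.

Take the $i$-th clause of $\Theta$ and a match $\mu$ of $T_i$ at $\Gamma_n$ in $M$. Since $P$ has enough copies of each successor, $\mu$ lifts to an injective match at $x$. The conclusion of the clause holds for this lift in $\mathrm{cl}(P)$. So it holds in the closure of some finite subtree of $P$ that contains the lift and the branch to $x$. This subtree has the form $P(s_\mu,T_i,\delta_\mu)$. By construction, $s_\mu$ is true along $\Gamma_0,\dots,\Gamma_{n-1}$, the match $\mu$ satisfies $\delta_\mu$, and $\delta_\mu$ settles the clause in context $s_\mu$.

The canonical relations are closed in the Stone topology, so the matches of $T_i$ at $\Gamma_n$ form a compact space. The matches that satisfy a given decoration form an open subset. Hence there is a finite set $D_i$ of decorations $\delta_\mu$ such that $\mathrm{All}(T_i,D_i)\in\Gamma_n$.

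Do this for each clause. Let $s$ be the context over $a_1,\dots,a_n$ obtained by conjoining, position by position, the finitely many contexts used. Strengthening a context only enlarges the labelled tree, so every member of $D_i$ settles the $i$-th clause in context $s$. The resulting introduction axiom belongs to $\Gamma_0$, and $s$ is true along the path. Therefore $\theta\in\Gamma_n$.
\end{proof}

A \emph{path inclusion} is a property $R_u(w)\subseteq R_b(w)$, where $u$ is any word of agents and $b$ is an agent. Reflexivity, transitivity and inclusion are examples.

\begin{corollary}\label{cor:paths}
For every finite set of path inclusions, one can compute a sound and strongly complete axiomatization that adds to $\K$ one elimination axiom and one introduction axiom per property.
\end{corollary}
\begin{proof}
No worlds are merged in the closure of a tree. By induction on its construction, every edge leads from a node to itself or to a descendant, and is already present in the closure of the labelled path between its endpoints.

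Now suppose that $\delta$ settles a path inclusion with tree $T$ in some context. Let $\delta^0$ keep only the constants that $\delta$ puts at the nodes of $T$ themselves. By the previous paragraph, $\delta^0$ settles the inclusion in the empty context. Let $D^0$ be the finite, computable set of all decorations by conjunctions of distinct constants that do so. For every $D$ that occurs in an introduction axiom, $\mathrm{All}(T,D)\to\mathrm{All}(T,D^0)$ is true in all models, and hence provable in $\K$. So all introduction axioms for $\theta$ follow from $\mathrm{All}(T,D^0)\to\theta$.
\end{proof}

\section{Conclusion}
For Horn properties, the introduction rules of \cite{DHK} can always be exchanged for introduction axioms without atoms, and for path inclusions one axiom per property is enough. In general, however, no finite truth-preserving calculus can replace them, whichever further local properties we name. Nor can an algorithm tell us when interaction axioms are needed.

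Our lower bounds do not cover rules that are admissible without being truth-preserving, or languages extended by modalities such as converses. Theorem~\ref{thm:horn} does not cover properties with existential conclusions, such as density. We have also not tried to minimize the numbers $9$ and $51$, and it would be interesting to know how few agents make the standard properties irreparable.

\end{document}
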